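# Proof of the Edge-of-Chaos Advantage in the Sachdev–Ye–Kitaev Quantum Reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated quantum reservoirs work best between integrability and strong chaos. Existing theorems describe the two extremes, but not the performance peak between them. Here we prove that the peak exists, and locate it, for the quadratic–quartic Sachdev–Ye–Kitaev reservoir with binary inputs and a linear readout of two-point functions. We compute the performance on the delayed-product task exactly, at every coupling, as the number $N$ of qubits tends to infinity. At long delays $\tau$, the best quartic coupling scales as $\tau^{-1/2}$. It therefore approaches the integrable point, where performance is zero. At this coupling, an inverse readout-noise variance of order $N^2\tau$ is necessary and sufficient for performance of order one. At any fixed coupling, the requirement grows at least exponentially with $\tau$. No decorrelation assumption is used. Without noise, every intermediate coupling solves the task, so the edge-of-chaos advantage in this model is an advantage in precision.

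***Introduction.—*** Quantum reservoir computing (QRC) feeds a time series into a fixed many-body system and trains a linear readout [2]. As in classical networks [3], simulations find the best performance near the onset of chaos [4–7]. A standard example is the Sachdev–Ye–Kitaev (SYK) model with quadratic and quartic couplings [1,6,8].

Rigorous work has concentrated on the extremes. Xiong *et al.* proved exponential concentration and memory loss for fully scrambling reservoirs [9]. Wang derived the limiting kernel of a Haar-random reservoir and suggested adapting large-$N$ SYK methods to Hamiltonian reservoirs [10].

The closest work is that of Cao, Xia, and Li [1]. They proved that free fermions cannot learn delayed products, and that a weak interaction gives nonzero performance. They also proved exponential forgetting for Gaussian-unitary-ensemble Hamiltonians under a decorrelation assumption. For the SYK reservoir itself, both the forgetting and the intermediate peak were numerical observations. These results leave open whether the peak survives in large reservoirs, and why it should lie near an edge at all.

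In this Letter, we answer both questions. We first solve the large SYK reservoir to the order in $1/N$ at which nonlinear processing appears. We then prove exponential forgetting uniformly across the interacting regime. Finally, we show that the response at long delays depends on a single scaling variable, which fixes the position of the peak.

The proof builds on several known ideas. Melonic resummation and the tree picture of operator growth are standard [11,12]. Swingle developed a nonrigorous expansion of single-sample thermal observables with dressed lines [13]. Our uniform estimate is related to the operator-size bounds of Lucas [14]. We control the $1/N$ expansion in real time with the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel [15].

***Quantum reservoir computing.—*** Represent $N$ qubits by $n=2N$ Majorana operators. The input qubit comes first in the Jordan–Wigner ordering, so its Pauli operator is $Z=-im_1m_2$. For $\theta\in[0,\pi/2]$, put $a=\cos\theta$, $b=\sin\theta$, and

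$$
H=\frac{ia}{2}\sum_{p<q}A_{pq}m_pm_q+\frac b2\sum_{p_1<\dots<p_4}J_{p_1p_2p_3p_4}m_{p_1}m_{p_2}m_{p_3}m_{p_4}. \tag{1}
$$

The couplings are independent centered Gaussians, with variance $1/n$ for $A$ and $6/n^3$ for $J$. They are drawn once and kept fixed. At large $n$, this is the crossover of Ref. [1] with $g=\tan\theta/\sqrt2$, in units where single-fermion energies are of order one.

The inputs $u_k\in\{0,1\}$ are independent fair bits. With amplitude encoding and a fixed interval $t>0$, the update is

$$
\rho_k=e^{-iHt}\big[\,|u_k\rangle\langle u_k|\otimes\operatorname{Tr}_1\rho_{k-1}\big]e^{iHt}. \tag{2}
$$

We use the rewinding protocol [16]: the reservoir starts maximally mixed and processes $u_{k-W},\dots,u_k$. The features are all the expectations $\operatorname{Tr}(-im_pm_q\rho_k)$ with $p<q$.

Write $\sigma_j=1-2u_{k-j}$. The target is the delayed product $y_k=\sigma_0\sigma_\tau$ studied in Ref. [1], where $1\le\tau\le W$. The performance $P_\lambda$ is one minus the normalized mean-squared error of population ridge regression with penalty $\lambda$. The ridge objective equals the error obtained when each feature carries independent noise of variance $\lambda$. Thus $1/\lambda$ plays the role of the number of shots per observable.

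***Large reservoirs: exact solution.—*** Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Let $\mathfrak h=L^2(\mathrm{sc})$, with variable $E$. Define the propagator $D(s)\in\mathfrak h$ and the Green function $G$ by

$$
\partial_sD(s)=iaE\,D(s)-b^2\int_0^sG(s-r)^3D(r)\,dr,\qquad D(0)=1,\qquad G(s)=\langle1,D(s)\rangle. \tag{3}
$$

The memory of one input is a vector $w(s)\in\mathfrak h$. It starts at $w(0^+)=1$ and obeys the same linear equation, with the same kernel $G^3$. At $s=t,2t,\dots$, a reset replaces $w$ by $w-\langle1,w\rangle1$. We take $w$ left-continuous and zero for $s\le0$.

Set $w_j(r)=w((j+1)t-r)$. This is the memory of the input at lag $j$, a time $r$ before readout. For $0\le i<j\le W$, define

$$
\Psi_{ij}=\sqrt6\,b\int_0^{(i+1)t}D(r)\otimes\big[w_i(r)\otimes w_j(r)-w_j(r)\otimes w_i(r)\big]\otimes\big[w_j(r)\otimes w_i(0)-w_i(r)\otimes w_j(0)\big]\,dr. \tag{4}
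$$

Let $\Gamma$ be the Gram matrix of these vectors, and let $e_*$ be the coordinate vector of the pair $(0,\tau)$. Define the signal $\kappa_\tau(\theta)=\|\Psi_{0\tau}\|^2$.

**Theorem 1 (Exact performance across the crossover).** *Fix $\theta,t,\tau,W$ and $\mu>0$, and let $\lambda=\mu/n^2$. Let $\mathbf c$ be the feature–target covariance. As $N\to\infty$, in probability over the couplings,*

$$
n^2\|\mathbf c\|^2\to\kappa_\tau(\theta),\qquad P_\lambda\to P_\infty:=1-\big\|(1+\Gamma/\mu)^{-1}e_*\big\|^2. \tag{5}
$$

*At $\theta=0$ and $\theta=\pi/2$, one has $P_\infty=0$. For $0<\theta<\pi/2$, the matrix $\Gamma$ is positive definite. There $P_\infty>0$, and $P_\infty\to1$ as $\mu\to0$.*

Two inputs inject four Majorana excitations, while the readout detects two. Equation (4) describes the single collision that merges three of the four into one. All other interactions only damp the propagation.

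***Long delays: the edge-of-chaos law.—*** Theorem 1 gives an interior maximum at every delay. Its position is controlled by

$$
x=t\tau\sin^2\theta .
$$

**Theorem 2 (Edge-of-chaos advantage).** *Fix $t>0$. There are $C,c>0$, depending only on $t$, such that for all $\theta$, all $\mu>0$, and all $W\ge\tau\ge1$,*

$$
P_\infty\le\frac{2\kappa_\tau(\theta)}{\mu}\le\frac C\mu\,\sin^2\theta\;e^{-cx}. \tag{6}
$$

*Now let $\mu=\mu_0/(t\tau)$ with $\mu_0>0$ fixed. Let $\tau\to\infty$, with $\theta$ and $W\ge\tau$ depending arbitrarily on $\tau$.*

1. *If $x\to0$ or $x\to\infty$, then $P_\infty\to0$.*
2. *If $x\to x_0\in(0,\infty)$, then $\liminf P_\infty\ge\Phi(x_0,\mu_0)>0$. The function $\Phi$, given in Eq. (S16), tends to $\min\{1,4t/\pi\}$ as $\mu_0\to0$.*
3. *For large $\tau$, every maximizer $\theta_*$ of $P_\infty$ on $[0,\pi/2]$ obeys $c'\tau^{-1/2}\le\theta_*\le C'\tau^{-1/2}$, where $c',C'>0$ depend only on $t$ and $\mu_0$.*

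By Eq. (6), a fixed positive performance requires $1/\lambda\gtrsim N^2\tau\,e^{cx}/x$. This requirement is weakest when $x$ is of order one, and part 2 shows that it is then attained up to a constant. For $t\ge\pi/4$ and small $\mu_0$, the same precision gives almost perfect performance in this window and vanishing performance on both sides.

The signal has an exact scaling form. Let $G_0(s)=\int e^{iEs}\,\mathrm{sc}(dE)$ be the free Green function, and define

$$
\Lambda(E)=\int_0^\infty G_0(s)^3e^{-iEs}ds,\qquad \gamma=\operatorname{Re}\Lambda,\qquad \beta(E)=\Big[\sum_{k\ge0}G_0(kt)e^{-iEkt}\Big]^{-1}.
$$

Here $b^2\gamma(E)$ is the golden-rule decay rate, familiar from perturbation theory [17], and $\beta$ accounts for the resets. Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $\gamma$ on $[-2,2]$. Both are positive. Put $C_x(s)=\int|\beta|^2e^{-2x\gamma}e^{iEs}\,\mathrm{sc}(dE)$ and

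$$
F(x)=12\int_0^t\!\!\int_0^t\big[C_x(0)\,G_0^3C_x+G_0^2C_x^2\big](r-r')\,dr\,dr'. \tag{7}
$$

**Theorem 3 (Scaling form of the peak).** *As $\tau\to\infty$,*

$$
\sup_{0\le\theta\le\pi/2}\big|t\tau\,\kappa_\tau(\theta)-xF(x)\big|\to0 .
$$

*At maximizers of $\kappa_\tau$, every limit point of $x$ lies in $[1/(4\gamma_+),\,1/(4\gamma_-)]$.*

This result also governs stationary operation at a fixed penalty. The covariance $\mathbf c$ does not depend on $W$, and at every $N$,

$$
\frac{\|\mathbf c\|^2}{1+\lambda}\le P_\lambda\le\frac{2\|\mathbf c\|^2}{\lambda}. \tag{8}
$$

These bounds include $W=\infty$, which is the stationary process under the echo-state property. Hence the stationary value of $n^2P_\lambda$ follows the same peak, up to factors depending only on $\lambda$.

The interval in Theorem 3 is roughly $[0.36,0.64]$. With the parameters of Fig. 2 of Ref. [1], it corresponds to $0.12\lesssim g\lesssim0.23$. The best sampled value there is $g=0.2$. This comparison is only indicative, since that calculation uses six qubits and continuous inputs.

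***Discussion.—*** Interactions generate the nonlinear signal and erase the memory at rates that are both of order $b^2$. For the target $\sigma_0\sigma_\tau$, generation acts during one step, whereas erasure acts during $\tau$ steps. This asymmetry pushes the optimum to $b^2\sim1/\tau$.

The limiting point $\theta=0$ is an edge in a precise dynamical sense. We prove that $G$ decays exponentially for every $\theta>0$, whereas it decays as a power at $\theta=0$. We make no claim about level statistics.

The limit $N\to\infty$ is taken before $\tau\to\infty$, and performance of order one is proved for the rewinding protocol. The results also cover the mixed encoding $(I+\sigma Z)/2$ with any centered i.i.d. inputs of variance $v>0$, after replacing $\mu$ by $\mu/v^2$. Amplitude encoding of continuous inputs breaks fermion parity and is not covered.

# Supplemental Material

Section S1 expresses the performance through a Gram matrix. Section S2 finds its limit order by order in time, and Sec. S3 sums the series to prove Theorem 1. Section S4 proves uniform forgetting. Section S5 treats weak coupling and proves Theorems 2 and 3. Constants $C,c$ may change between lines.

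## S1. Protocol and population ridge regression

Identify a product of distinct Majoranas $m_{p_1}\cdots m_{p_k}$ with $e_{p_1}\wedge\dots\wedge e_{p_k}$. These monomials are orthonormal for $2^{-N}\operatorname{Tr}(X^\dagger Y)$. Let $\varepsilon_p=e_p\wedge\cdot$ and $\iota_p=\varepsilon_p^\dagger$. Left multiplication by $m_p$ is $\varepsilon_p+\iota_p$.

An even monomial anticommutes with another monomial if they share an odd number of indices, and commutes otherwise. Extending $A$ and $J$ antisymmetrically, we obtain

$$
L:=-i[H,\cdot]=a\sum A_{pq}\varepsilon_p\iota_q-ib(B+B^\dagger),\qquad B=\frac16\sum J_{p_1p_2p_3p_4}\varepsilon_{p_1}\varepsilon_{p_2}\varepsilon_{p_3}\iota_{p_4}.
$$

In particular, $B^\dagger(v_1\wedge v_2\wedge v_3)=J(v_1,v_2,v_3,\cdot)$.

Let $\Pi=1-e_1e_1^{\mathsf T}-e_2e_2^{\mathsf T}$, and let $\widehat\Pi$ apply $\Pi$ to every factor of a wedge product. All our states are even. On them, Eq. (2) maps $2^N\rho$ to $e^{tL}(1-i\sigma\varepsilon_1\varepsilon_2)\widehat\Pi(2^N\rho)$.

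The feature vector is therefore $\sum_Sc_S\prod_{j\in S}\sigma_j$, summed over nonempty $S\subseteq\{0,\dots,W\}$, with

$$
c_S=i\,[T_0T_1\cdots T_W1]_2,\qquad T_j=e^{tL}(-i\varepsilon_1\varepsilon_2)^{\mathbf 1_{j\in S}}\widehat\Pi. \tag{S1}
$$

Here $[\cdot]_2$ is the part of degree two. The vectors $c_S$ are real and independent of $W\ge\max S$, and $\mathbf c=c_{\{0,\tau\}}$.

The products of input signs are orthonormal. Let $\mathcal C_{SS'}=\langle c_S,c_{S'}\rangle$. The ridge residual has coefficient vector $(1+\mathcal C/\lambda)^{-1}e_*$, so

$$
P_\lambda=1-\|(1+\mathcal C/\lambda)^{-1}e_*\|^2\le2\|\mathbf c\|^2/\lambda. \tag{S2}
$$

The inequality follows from $(1+y)^{-2}\ge1-2y$.

The input-averaged state is maximally mixed. A combination $O$ of bilinears with unit coefficient vector thus obeys $\mathbb E_{\rm in}(\operatorname{Tr}O\rho)^2\le2^{-N}\operatorname{Tr}O^2=1$. Hence the feature covariance satisfies $\Sigma\le1$, and

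$$
P_\lambda\ge\mathbf c^{\mathsf T}(\Sigma+\lambda)^{-1}\mathbf c\ge\|\mathbf c\|^2/(1+\lambda).
$$

The features converge in $L^2$ as $W\to\infty$. This proves Eq. (8), including $W=\infty$.

## S2. Diagrams and power counting

From now on, $\mathbb E$ averages over the couplings. Replace $H$ by $zH$, and write $c_S(z)=\sum_kz^kc_S^{(k)}$. In this section, $D,G,w,\Psi$ are formal series in $z$, obtained by replacing $(a,b)$ with $(za,zb)$.

Put $\hat c_S=c_S$ for $|S|=1$ and $\hat c_S=nc_S$ otherwise. Extend Eq. (4) by $\Psi_{\{j\}}=w_j(0)\otimes w_j(0)$ and by $\Psi_S=0$ for $|S|\ge3$. Vectors $\Psi_S$ with different $|S|$ are regarded as orthogonal.

**Lemma S1 (Limit of the Taylor coefficients).** *For $|S|\ge2$, one has $\mathbb E\|c_S^{(k)}\|^2=O(n^{-|S|})$. For all $S,S',k,l$, in probability,*

$$
\langle\hat c_S^{(k)},\hat c_{S'}^{(l)}\rangle\to\langle\Psi_S^{(k)},\Psi_{S'}^{(l)}\rangle .
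$$

*The Taylor coefficients of $G_n(s):=\mathbb E\langle e_1,e^{sL}e_1\rangle$ converge to those of $G$.*

*Proof.* We condition on $A$. All moments of $\|A\|$ are bounded uniformly in $n$, so fixed powers of $\|A\|$ do not affect the estimates.

*1. Diagrams.* A diagram has *vertices* with four slots, *markers* carrying $e_1$ or $e_2$, and ordered *leaves*. Slots, markers, and leaves are matched in pairs by *lines*. Each line carries a word in $A$ and $\Pi$. To evaluate a diagram, place $J$ at each vertex, contract along the lines, wedge the leaves, and Wick-order the product of the $J$'s.

An injection $\varepsilon_1\varepsilon_2$ adds two marker–leaf lines. The quadratic part of $L$ and the map $\widehat\Pi$ only change words. By Wick's theorem, $B$ and $B^\dagger$ produce three kinds of terms:

- A *split* attaches a new vertex to one leaf and creates three leaves.
- A *merge* attaches a new vertex to three leaves and creates one leaf.
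- An *erasure* contracts the new $J$ with an existing vertex and removes that vertex.

The contraction is

$$
\mathbb E\,J(v_1,\dots,v_4)J(v_1',\dots,v_4')=6n^{-3}\det\langle v_i,v_j'\rangle. \tag{S3}
$$

In each term of an erasure, one (for $B$) or three (for $B^\dagger$) of the four freed line ends are glued to old leaves. The others become leaves.

If the gluing closes $\ell$ loops, it contributes $n^{\ell-3}$ times a constant and normalized traces of words. Call $3-\ell\ge0$ the *defect*. Each loop uses at least one gluing. Each new marker–marker line uses at least one gluing outside the loops. Thus an erasure creates at most $3-\ell$ marker–marker lines.

*2. Counting.* Each $c_S^{(k)}$ is a sum over finitely many histories of these operations, and their number does not depend on $n$. Consider a history with total defect $d$. Suppose its final diagram has $V$ vertices and $h$ marker–marker lines, so that $h\le d$.

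This diagram has two leaves and $2|S|$ markers. Of its $2V+1+|S|$ lines, exactly $2V+1-|S|+h$ touch no marker.

To compute the mean squared norm, we pair its vertices and leaves with those of a second copy. Wick ordering forbids pairings within a copy. Each resulting loop contains a marker-free line of the first copy. The contribution of the history therefore has mean squared norm at most

$$
Cn^{-2d}\,n^{-3V}\,n^{2V+1-|S|+h}\le Cn^{1-|S|-V-d}. \tag{S4}
$$

If $V=d=0$, every marker is joined to a leaf, which forces $|S|=1$. This proves the first claim. For $|S|=1$, only histories with $V=d=0$ survive in the limit.

For $|S|=2$, four injected leaves become two. Each $J$ changes the leaf count by $\pm2$, so the number of $J$ factors is odd. Hence $V$ is odd, and only $V=1$, $d=0$ survives in $\hat c_S$.

*3. Surviving histories.* Suppose $d=0$, and orient the lines away from the markers. An erasure of defect zero removes a vertex with three lines ending directly in leaves. It can therefore only undo a split. Neither a merge vertex nor a vertex feeding it can be erased.

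For $|S|=1$, there is consequently no merge. For $|S|=2$, there must be a merge, since otherwise at least four leaves remain. As $V=1$, this merge is unique and acts on three lines that come directly from markers.

Apart from this merge, separate branches evolve independently. Let $\mathsf D(s,s')$ be the matrix that sums the merge-free, defect-free histories taking one leaf at time $s'$ to one leaf at time $s$. Decomposing by the last operation gives, between resets,

$$
\partial_s\mathsf D(s,s')=zaA\,\mathsf D(s,s')-z^2b^2\int_{s'}^s\big[n^{-1}\operatorname{Tr}\mathsf D(s,r)\big]^3\,\mathsf D(r,s')\,dr. \tag{S5}
$$

Indeed, a split at time $r$ that is erased at time $s$ contributes $(-izb)^2\cdot\frac16\cdot6n^{-3}[\operatorname{Tr}\mathsf D(s,r)]^3$. At each reset, $\mathsf D$ is multiplied on the left by $\Pi$.

Let $v_j^f(r)$, for $f=1,2$, be the vector $e_f$ injected at lag $j$ and propagated by $\mathsf D$ until a time $r$ before readout. The leading part of $c_{\{j\}}$ is $v_j^1(0)\wedge v_j^2(0)$.

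For $S=\{i,j\}$, write $(v_1,v_2,v_3,v_4)=(v_i^1,v_j^1,v_i^2,v_j^2)$. Let $\mathsf D_r$ be the propagator over the final time $r$. The leading part of $c_S$ is

$$
zb\int_0^{(i+1)t}\sum_{l=1}^4(-1)^l\,\mathsf D_r\,J\big(v_1(r),\dots,\widehat{v_l(r)},\dots,v_4(r),\cdot\big)\wedge v_l(0)\,dr, \tag{S6}
$$

where the hat marks an omitted argument.

*4. The limit.* By Wigner's theorem and orthogonal invariance, in probability,

$$
n^{-1}\operatorname{Tr}A^k\to\int(iE)^k\,d\mathrm{sc},\qquad\langle e_f,A^ke_{f'}\rangle\to\delta_{ff'}\int(iE)^k\,d\mathrm{sc}.
$$

Since $1-\Pi$ has rank two, resets drop out of normalized traces. Induction on the order in $z$ in Eq. (S5) now gives

$$
n^{-1}\operatorname{Tr}\mathsf D(s,r)\to G(s-r),\qquad n^{-1}\operatorname{Tr}\mathsf D_r^{\mathsf T}\mathsf D_{r'}\to\langle D(r),D(r')\rangle,
$$

$$
\langle v_i^f(r),v_j^{f'}(r')\rangle\to\delta_{ff'}\langle w_i(r),w_j(r')\rangle .
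$$

The inner products converge for each pair of Taylor coefficients.

Given $A$, vectors of the form $y=nJ(v_1,v_2,v_3,\cdot)$ are jointly Gaussian. By Eq. (S3), their covariance is $(6/n)[\det\langle v_i,v'_j\rangle\,1+M]$, where $M$ has rank at most three and bounded norm. Hence, for words $X,X'$ and bounded vectors $v$ depending only on $A$,

$$
\langle Xy,X'y'\rangle=6\det\langle v_i,v_j'\rangle\;n^{-1}\operatorname{Tr}X^{\mathsf T}X'+o(1),\qquad\langle Xy,v\rangle=o(1).
$$

Both errors have mean and variance $O(1/n)$.

The second relation makes $n$ times Eq. (S6) asymptotically orthogonal to the terms with $|S|=1$. Together the two relations give the Gram matrix of Eq. (4). The two flavors $f$ of the unmerged vector contribute equally, and the first bracket of Eq. (4) supplies this factor of two.

Finally, apply the same expansion to one marker without resets. Averaging over $J$ keeps only $V=0$, and only $d=0$ survives. This proves the claim for $G_n$. ∎

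## S3. Large reservoirs: summation in real time

A power series in time need not converge uniformly in $n$ on the whole window. The next two lemmas allow us to resum it without losing powers of $n$. Put $T=(W+1)t$.

**Lemma S2 (Uniform analyticity).** *There is $\epsilon>0$, depending only on $T$, such that $\mathbb E\|c_S(z)\|^2$ and $|G_n(Tz)|$ are bounded uniformly in $n$ on $\mathcal R=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<\epsilon\}$.*

*Proof.* Write $L=\sum_Xg_XL_X$, where $X$ runs over pairs and quadruples and the $g_X$ are independent standard Gaussians. The operator $\sum_XL_X^\dagger L_X$ is diagonal on monomials. In degree $\ell$, it is at most

$$
\ell\Big(n\cdot\frac{a^2}n+\frac{n^3}6\cdot\frac{6b^2}{n^3}\Big)=\ell .
$$

Work in the $L^2$ space of the couplings, with values in the exterior algebra. Write each $g_X$ as a creation operator plus an annihilation operator. On Hermite degree $k$ and exterior degree $\ell$, the creation part of $L$ has norm at most $\sqrt{(k+1)\ell}$. The annihilation part is minus its adjoint.

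Let $\mathcal N=k+\ell+1$. Then $L$ changes $\mathcal N$ by at most three, and its blocks at $\mathcal N=j$ have norm at most $Cj$. Since $L$ is skew-symmetric,

$$
\operatorname{Re}\langle\phi,z\,e^{\vartheta\mathcal N}Le^{-\vartheta\mathcal N}\phi\rangle\le C_0(\vartheta+|\operatorname{Im}z|)\langle\phi,\mathcal N\phi\rangle
$$

for $0\le\vartheta\le1$ and $|z|\le3$, with an absolute constant $C_0$.

Take $\vartheta(s)=e^{-2C_0s}$ and $\epsilon=\vartheta(T)$. Along $\partial_s\psi=zL\psi$, the norm $\|e^{\vartheta(s)\mathcal N}\psi(s)\|$ is then nonincreasing on $[0,T]$. Differentiation is justified at fixed $n$: there $\ell\le n$, the blocks are $O(\sqrt j)$, and the exponential series converges in every such weighted norm.

A reset does not increase this norm. An injection multiplies it by at most $e^2$. ∎

**Lemma S3 (Polynomial bound, after Ref. [15]).** *Let $p$ be a real polynomial of degree at most $q\ge1$ that vanishes to order $m$ at zero. If $|p(1/n)|\le M$ for all even $n\ge4$, then $|p(1/n)|\le2M(8q^4/n)^m$ for these $n$.*

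*Proof.* On $I=[0,1/(4q^2)]$, Markov's inequality gives $\|p'\|_I\le8q^4\|p\|_I$. Each point of $I$ is within $1/(16q^4)$ of a point $1/n\in I$ with $n$ even. Thus $\|p\|_I\le M+\|p\|_I/2$. Iterating Markov's inequality and applying Taylor's theorem proves the claim for $1/n\in I$. For other $n$, it follows from $8q^4/n\ge1$. ∎

*Proof of Theorem 1.*

*1. The limiting functions.* Lemmas S1 and S2 and Vitali's theorem show that $G_n$ converges on $T\mathcal R$ to an analytic function $G$ with the required Taylor series. Put $K=G^3$. The linear equation for $D$ has the solution

$$
D(s;E)=e^{iaEs}+\int_0^se^{iaEr}\sum_{k\ge1}\frac{(-b^2r)^k}{k!}K^{*k}(s-r)\,dr, \tag{S7}
$$

which is analytic on the same rectangle. The functions $\langle1,D\rangle$ and $G$ have the same Taylor series, so they coincide.

Since $T$ is arbitrary, this solves Eq. (3) for all times. Gronwall's inequality gives uniqueness and locally uniform continuity in $\theta$. As a limit of the $G_n$, the function $G$ is real, even, and positive definite.

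The resets give a renewal equation of the kind used for monitored quantum walks [18]:

$$
w(s)=\sum_{0\le k<s/t}\alpha_kD(s-kt),\qquad\sum_{k\ge0}\alpha_k\xi^k=\Big[\sum_{k\ge0}G(kt)\xi^k\Big]^{-1}. \tag{S8}
$$

The second identity says that $\langle1,w\rangle=0$ just after each reset. It follows that each $\Psi_S(z)$ is analytic on $\mathcal R$.

*2. Convergence of the Gram matrix.* Let $\varphi$ map the unit disk conformally onto $\mathcal R$, with $\varphi(0)=0$. Expand $c_S(\varphi(\xi))=\sum_q\xi^q\delta_q$. Each $\delta_q$ is a fixed linear combination of $c_S^{(0)},\dots,c_S^{(q)}$. Cauchy's estimate and Lemma S2 give $\mathbb E\|\delta_q\|^2\le C$ for all $q$ and $n$.

Now pair all the couplings in $\mathbb E\|\delta_q\|^2$, including those of $A$. There are at most $q$ pairs, each giving a factor $n^{-1}$ or $6n^{-3}$. Each loop gives $n$ or $n-2$. The result is a Laurent polynomial in $n$ that stays bounded as $n\to\infty$. It is therefore a polynomial in $1/n$ of degree at most $3q$.

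For $|S|\ge2$, this polynomial vanishes to order $|S|$ by Lemma S1. Lemma S3 gives

$$
\mathbb E\|\delta_q\|^2\le C(q^4/n)^{|S|}.
$$

Since $|\varphi^{-1}(1)|<1$, the resulting series for $\hat c_S(1)$ converges in $L^2$ uniformly in $n$, for every $S$. Lemma S1 applies to its partial sums. The corresponding series for $\Psi_S(1)$ also converges. Hence $\langle\hat c_S,\hat c_{S'}\rangle\to\langle\Psi_S,\Psi_{S'}\rangle$ in probability.

*3. Endpoints.* If $b=0$, then $\Gamma=0$. If $a=0$, all the $w_j(r)$ are constant functions of $E$. The first bracket in Eq. (4) then vanishes, and again $\Gamma=0$. In both cases, Eq. (S2) gives $P_\lambda\to0$.

*4. Interior couplings.* Let $a,b>0$ and $0\le r<t$. By Eqs. (S7) and (S8), $w_j(r)$ is the Fourier transform, in the variable $aE$, of a compactly supported measure. The rightmost atom of this measure is at $(j+1)t-r$. Such transforms are entire, so $w_0(r),\dots,w_W(r)$ are linearly independent. The Gram matrix $\Gamma^{(1)}$ of the $\Psi_{\{j\}}$ is therefore positive definite.

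Suppose a linear combination of the $\Psi_{ij}$ vanishes, and write it as $\int_0^TD(r)\otimes f(r)\,dr$. Equation (S7) and Fourier uniqueness give a homogeneous Volterra equation for $f$. Thus $f=0$ almost everywhere. For $0<r<t$, the first brackets in Eq. (4) are linearly independent and the second brackets are nonzero. All coefficients must vanish, so $\Gamma>0$.

Finally, order the sets by $|S|=1$, $|S|=2$, and $|S|\ge3$. Put $\Delta=\operatorname{diag}(n,1,1)$. Then

$$
\Delta^{-1}(1+\mathcal C/\lambda)\Delta^{-1}\to\operatorname{diag}\big(\Gamma^{(1)}/\mu,\;1+\Gamma/\mu,\;1\big).
$$

The limit is invertible. Inverting and substituting into Eq. (S2) proves Eq. (5). The remaining claims follow from $\Gamma>0$. ∎

## S4. Chaotic regime: uniform exponential forgetting

Write $G(s)=\int e^{i\omega s}\varrho(d\omega)$. The measure $\varrho$ is a symmetric probability measure with finite variance. The kernel $K=G^3$ has spectral measure $\nu=\varrho*\varrho*\varrho$. A prime on a measure denotes the density of its absolutely continuous part.

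**Lemma S4 (Memory sum rule).** *One has $|D(s;E)|\le1$ and $\|w(s)\|\le1$. For all $f\in\mathfrak h$ and all $s$,*

$$
\sum_{j\in\mathbb Z}|\langle f,w(s+jt)\rangle|^2\le\|f\|^2,\qquad\int_0^\infty|\langle f,w(r)\rangle|^2dr\le t\|f\|^2. \tag{S9}
$$

*Proof.* On $\mathfrak h\oplus(\mathfrak h\otimes L^2(\nu))$, let $U_s=e^{isM}$, where $M$ is the self-adjoint operator

$$
M(f,g)=\Big(aEf+b\int g\,d\nu,\;\omega g+bf\Big).
$$

Put $\Omega=(1,0)$ and $Q=1-|\Omega\rangle\langle\Omega|$. Eliminating the second component shows that $D(s)$ is the first component of $U_s\Omega$. Likewise, $w(r+jt)$ is the first component of $U_r(QU_t)^j\Omega$ for $0<r\le t$. Since $U_s$ acts separately for each $E$, both norm bounds follow.

Set $f_j=(U_t^\dagger Q)^jU_r^\dagger(f,0)$. Then

$$
|\langle f,w(r+jt)\rangle|^2=|\langle f_j,\Omega\rangle|^2=\|f_j\|^2-\|f_{j+1}\|^2 .
$$

Sum over $j$, and then integrate over $r$. ∎

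Denote Laplace transforms by tildes. Put $f_a(\chi)=\int(\chi-iaE)^{-1}d\mathrm{sc}$, so that $1/f_a=\chi+a^2f_a$. For $\operatorname{Re}\zeta>0$, Eq. (3) gives

$$
\tilde G(\zeta)=f_a(\zeta+b^2\tilde K)=\frac1{\zeta+a^2\tilde G+b^2\tilde K}. \tag{S10}
$$

**Lemma S5 (Damping at every frequency).** *For every $\theta$, one has $K\in L^1$. The continuous density $\nu'$ is positive on $\mathbb R$ if $b>0$, and on $(-6,6)$ if $b=0$.*

*Proof.* For $b=0$, use $G_0(s)=O(s^{-3/2})$ and $\varrho=\mathrm{sc}$.

Let $b>0$. Denote the Poisson smoothings at height $y$ by $\varrho_y$ and $\nu_y$. At $\zeta=y+i\omega$, one has $\operatorname{Re}\tilde G=\pi\varrho_y$ and $\operatorname{Re}\tilde K=\pi\nu_y$. Equation (S10) implies

$$
\varrho_y(\omega)\nu_y(\omega)\le(\pi b)^{-2}. \tag{S11}
$$

Thus $\int\varrho_y\nu_y\le(\pi b)^{-1}\int\sqrt{\varrho_y\nu_y}\le(\pi b)^{-1}$. By Plancherel's theorem, letting $y\to0$ gives $G\in L^4$. Hence $K\in L^2$, and $\nu$ is absolutely continuous.

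The transforms have finite boundary values almost everywhere. Taking real parts in Eq. (S10) shows that $\varrho'>0$ almost everywhere on $\{\nu'>0\}$. So $\varrho'$ is even and nonzero. The self-convolution of $\min(\varrho',1)$ is continuous and positive at zero. Consequently, for some $c,h>0$,

$$
\nu_y(\omega)\ge c\int_{\omega-h}^{\omega+h}\varrho_y. \tag{S12}
$$

Let $I_k$ be the open interval of length $h$ centered at $kh/2$. If $\varrho(I_k)>0$, Eqs. (S11) and (S12) show that $\varrho$ has a density on $I_k$ bounded by $C/\varrho(I_k)$. Therefore $\varrho$ is absolutely continuous, and

$$
\int(\varrho')^{3/2}\le C\sum_k\varrho(I_k)^{1/2}<\infty .
$$

The sum is finite by Cauchy–Schwarz and the finite variance. The Hausdorff–Young inequality gives $G\in L^3$, so $K\in L^1$.

By Eq. (S12), $\nu'>0$ on the $h$-neighborhood of $\operatorname{supp}\varrho$. We also have $\{\nu'>0\}\subseteq\operatorname{supp}\varrho$. Both sets must therefore be $\mathbb R$. ∎

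**Proposition S6 (Uniform forgetting).** *There are $C,c>0$, depending only on $t$, such that for all $\theta\in[0,\pi/2]$ and $s>0$,*

$$
|G(s)|+\|w(s)\|\le Ce^{-cb^2s}.
$$

*As $b\to0$, one also has $K\to G_0^3$ in $L^1$ and $(G(kt))_k\to(G_0(kt))_k$ in $\ell^2$.*

*Proof.* By compactness, it suffices to work near a fixed $\theta_0$. Write $b_0,G^0,K^0$ for the quantities at $\theta_0$. The bound is trivial at $b=0$, so assume $b>0$. Norms of functions are taken on $[0,\infty)$.

*1. A stable linear problem.* Take $R=5$ if $b_0=0$, and $R=5(\|K^0\|_1+2)$ otherwise. By Lemma S5, $\operatorname{Re}\tilde K^0\ge3c_1>0$ on the half-disk $\operatorname{Re}\zeta\ge0$, $|\zeta|\le R$.

Let $\delta>0$ be small. Suppose that

$$
|\theta-\theta_0|\le\delta,\qquad0\le\eta\le\delta b^2,\qquad\|k-K^0\|_1\le\delta,
$$

where $k$ is a real kernel. Put $\chi(\zeta)=\zeta-\eta+b^2\tilde k(\zeta)$.

On the half-disk, $\operatorname{Re}\chi\ge c_1b^2$. On the whole half-plane, $|\chi-\zeta|\le b^2(\|K^0\|_1+2)\le R/5$. Together these give

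$$
|\chi(\zeta)-iaE|\ge c\,(b^2+|\zeta-iaE|)\qquad(\operatorname{Re}\zeta\ge0,\ |E|\le2). \tag{S13}
$$

Let $y$ solve $y'=(iaE+\eta)y-b^2k*y$ with $y(0)=1$, and put $g=\int y\,d\mathrm{sc}$. Then $\tilde y=(\chi-iaE)^{-1}$ and $\tilde g=f_a(\chi)$ belong to the Hardy space $H^2$. We claim that

$$
|\tilde g(i\omega)-\tilde G^0(i\omega)|\le\frac{C\delta^{1/2}}{1+\omega^2}, \tag{S14}
$$

with $C$ independent of $\delta$.

Indeed, $\chi$ and $a$ differ by $O(\delta)$ from their values for $G^0$. For $|\omega|>R$, the denominators in $f_a$ are at least $2|\omega|/5$. For $|\omega|\le R$ and $b_0>0$, they are bounded below. For $b_0=0$, use $f_a(\chi)=f_1(\chi/a)/a$. The function $f_1(\chi)=(\sqrt{\chi^2+4}-\chi)/2$ is locally Hölder of order $1/2$ on the closed right half-plane. This proves Eq. (S14).

Hausdorff–Young now gives $\|g-G^0\|_3^3\le C\delta^{3/2}$. Fix $\delta$ small enough that this is at most $\delta/32$.

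*2. Closing the nonlinear equation.* Choose $s_0$ with $\int_{s_0}^\infty|K^0|\le\delta/32$. Take $\eta=c_2b^2$. By choosing $c_2$ and the neighborhood of $\theta_0$ small enough, we ensure that $\int_0^{s_0}|e^{\eta s}K-K^0|\le\delta/8$.

For $s_1\ge s_0$, set $k=e^{\eta s}K\,\mathbf 1_{[0,s_1]}$ and $d(s_1)=\|k-K^0\|_1$. The function $d$ is continuous, and $d(s_0)<\delta$.

Suppose $d(s_1)\le\delta$. Then step 1 applies. By causality, $g=e^{\eta s}G$ on $[0,s_1]$, so $|k|\le|g|^3$. Consequently,

$$
d(s_1)\le\frac\delta8+\int_{s_0}^\infty|g|^3+\frac\delta{32}\le\frac\delta8+4\Big(\frac\delta{32}+\frac\delta{32}\Big)+\frac\delta{32}<\frac\delta2 .
$$

By continuity, $d$ never reaches $\delta$. Step 1 therefore holds with $k=e^{\eta s}K$, $y=e^{\eta s}D$, and $g=e^{\eta s}G$ on the whole half-line.

Equation (S14) shows that $g$ is bounded, which proves the decay of $G$. Taking $\theta_0=0$, $\eta=0$, and $\delta\to0$ gives the $L^1$ convergence. Periodizing Eq. (S14) and applying Parseval's identity gives the $\ell^2$ convergence.

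*3. Resets.* We have $\operatorname{Re}\tilde G^0\ge0$. By Eq. (S14), the function $g(|s|)+C\delta^{1/2}e^{-|s|}$ is positive definite.

Any positive definite function $\phi$ obeys $\operatorname{Re}\sum_{k\ge0}\phi(kt)\xi^k\ge\phi(0)/2$ for $|\xi|<1$. Hence

$$
\operatorname{Re}\sum_{k\ge0}g(kt)\xi^k\ge\frac12-\frac{C\delta^{1/2}}{1-e^{-t}}\ge\frac14,
$$

provided $\delta$ was chosen small enough for the given $t$.

By Eq. (S8), the Laplace transform of $e^{\eta s}w$ is $\tilde y$ divided by this sum at $\xi=e^{-\zeta t}$. Equation (S13) and Plancherel's theorem give

$$
\int_0^\infty e^{2\eta s}\|w(s)\|^2ds\le C/b^2 .
$$

Between resets, $\partial_s\|w\|^2=-2b^2\operatorname{Re}\langle w,K*w\rangle$. Resets do not increase the norm. Young's inequality therefore yields

$$
e^{2\eta s}\|w(s)\|^2\le1+\big(2\eta+2b^2\|k\|_1\big)\,C/b^2\le C'. \qquad∎
$$

## S5. Weak coupling: the scaling window

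The following lemma is a weak-coupling limit of van Hove type [19], with resets included. It is uniform in time.

**Lemma S7 (Long-time memory).**

$$
\lim_{s_0\to\infty}\ \limsup_{b\to0}\ \sup_{s>s_0}\big\|w(s)-\beta\,e^{(iaE-b^2\Lambda)s}\big\|=0 .
$$

*Proof.* Put $f=e^{-iaEs}D$. Equation (3) gives $|f'|\le Cb^2$ and

$$
b^{-2}|f'(s)+b^2\Lambda f(s)|\le\int_0^\infty|K(r)|\min(2,Cb^2r)\,dr+\int_s^\infty|K|+|\tilde K(iaE)-\Lambda(E)| .
$$

By Proposition S6, the right side is bounded. It is also uniformly small when $b$ is small and $s$ is large. Lemma S5 gives $\operatorname{Re}\Lambda\ge\gamma_->0$. Variation of constants therefore shows that $D(s;E)-e^{(iaE-b^2\Lambda)s}\to0$ uniformly in $s$ and $E$.

Let $\alpha_k^0$ be the coefficients in Eq. (S8) at $b=0$. The series $\sum G_0(kt)\xi^k$ converges absolutely on the closed disk and has real part at least $1/2$. Wiener's lemma gives $\alpha^0\in\ell^1$. Thus $\beta=\sum\alpha_k^0e^{-iEkt}$ is continuous and nonzero.

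Let $w^M$ be the sum in Eq. (S8) restricted to $k\le M$. Multiplying generating functions gives

$$
w^M(s)-w(s)=\sum_{k>M}\alpha_k'\,w(s-kt),\qquad\alpha_k'=\sum_{l\le M}\alpha_lG((k-l)t).
$$

By the dual form of Eq. (S9), this difference has norm at most $(\sum_{k>M}|\alpha'_k|^2)^{1/2}$. As $b\to0$, this bound converges to its free value, by Proposition S6. The free value is at most the tail of the summable sequence $|\alpha^0|*|G_0(t\,\cdot)|$.

For fixed $M$, insert the approximation for $D$ into $w^M$. Then let $M\to\infty$. ∎

Now let $\tau\to\infty$ with $b^2t\tau\to x\in[0,\infty)$. For fixed integers $l,l'$, and uniformly in $r,r'\in[0,t)$,

$$
\begin{gathered}
\langle D(r),D(r')\rangle=\langle w_0(t-r),w_0(t-r')\rangle\to G_0(r-r')\quad(r,r'>0),\\
\langle w_{\tau+l}(r),w_{\tau+l'}(r')\rangle\to C_x((l'-l)t+r-r'),\\
\lim_{M\to\infty}\limsup_{\tau\to\infty}\sup_{|j-\tau|>M}|\langle w_{\tau+l}(r),w_j(r')\rangle|=0 .
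\end{gathered} \tag{S15}
$$

The first line follows from continuity in $\theta$, which also gives $\|w_0(0)\|\to1$. The second follows from Lemma S7.

For the third line, first take $j$ larger than a fixed constant and use Lemma S7. The functions $|\beta|^2e^{-y\bar\Lambda-y'\Lambda}$ with $y,y'\ge0$ form a precompact set in $L^1(\mathrm{sc})$, so the Riemann–Lebesgue lemma holds uniformly on them. For bounded $j$, the vectors $w_j(r')$ approach a fixed compact set, while $w_{\tau+l}(r)\to0$ weakly.

*Proof of Theorem 3.* Each term of $\Psi_{0\tau}$ contains two factors $w_\tau$. Proposition S6 gives

$$
\kappa_\tau(\theta)\le Cb^2e^{-cx}.
$$

If $x$ tends to a finite limit, insert Eq. (S15) into $\|\Psi_{0\tau}\|^2$. All overlaps between $w_0$ and $w_\tau$ vanish. The three tensor factors contribute $G_0$, $2G_0C_x$, and $C_x+C_x(0)G_0$, evaluated at $r-r'$. Thus $\kappa_\tau/b^2-F(x)\to0$.

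If $x\to\infty$, both $t\tau\kappa_\tau$ and $xF(x)$ tend to zero. Every sequence of couplings has a subsequence of one of these two types. This proves uniform convergence.

Let $p_x(E)\,dE=|\beta|^2e^{-2x\gamma}\,\mathrm{sc}(dE)$, and define

$$
\phi_k(\omega)=\int_0^t\!\!\int_0^tG_0(r-r')^ke^{i\omega(r-r')}\,dr\,dr'=\int\Big|\int_0^te^{i(\omega+y)r}dr\Big|^2\mathrm{sc}^{*k}(dy)>0 .
$$

Then

$$
F(x)=12\iint p_x(E)p_x(E')\,[\phi_3(E)+\phi_2(E+E')]\,dE\,dE' .
$$

Hence $F>0$ and $4\gamma_-\le-F'/F\le4\gamma_+$. A maximizer of $xF(x)$ satisfies $x=-F/F'$, so it lies in the stated interval. Uniform convergence transfers this to the maximizers of $\kappa_\tau$. ∎

*Proof of Theorem 2.* Equation (S2) and the bound on $\kappa_\tau$ above prove Eq. (6). Part 1 follows, since $P_\infty\le Cxe^{-cx}/\mu_0$.

For part 2, write $x$ for the limit $x_0$. We must separate the target from all other input pairs. For every vector $v\in\mathfrak h^{\otimes5}$, the ridge variational principle gives

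$$
1-P_\infty\le\langle e_*,(1+\Gamma/\mu)^{-1}e_*\rangle\le\sum_{i<j}\big|\langle v,\Psi_{ij}\rangle-\delta_{i0}\delta_{j\tau}\big|^2+\mu\|v\|^2 .
$$

Extend the sum to all $0\le i<j<\infty$. The resulting bound is independent of $W$. For a finitely supported sequence $\xi_l$, choose

$$
v=\frac1{\sqrt6\,b}\sum_l\xi_lY_{\tau+l},\qquad Y_j=\int_0^tD(r)\otimes w_0(r)\otimes w_j(r)\otimes w_j(r)\otimes w_0(0)\,dr .
$$

Expand each $\Psi_{ij}/(\sqrt6\,b)$ into four terms. Each term ends in $w_k(0)$ for some $k\in\{i,j\}$. If $k'$ is the other index, its three middle factors contain $w_k$ once and $w_{k'}$ twice.

*1. Terms with $k\ge1$.* For vectors $f,f',f''$ of norm at most one, Cauchy–Schwarz and Eq. (S9) give

$$
\sum_{k'}\Big(\int|\langle f,w_k\rangle\langle f',w_{k'}\rangle\langle f'',w_{k'}\rangle|\,dr\Big)^2\le t\int|\langle f,w_k\rangle|^2\sum_{k'}|\langle f',w_{k'}\rangle|^2\,dr\le t^2 .
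$$

The squared overlaps of $Y_{\tau+l}$ with all these terms therefore sum to at most

$$
C\sum_{k\ge1}|\langle w_0(0),w_k(0)\rangle|^2\le C\big(\|w_0(0)\|^2-\|w_0(0)\|^4\big)\to0 .
$$

The last inequality is again Eq. (S9).

*2. Terms with $k=0$.* These occur only for pairs $(0,j)$. One is $Y_j$. The other is minus $Y_j$ with its second and third factors exchanged.

The overlap of $Y_{\tau+l}$ with the exchanged term contains $\langle w_{\tau+l}(r),w_0(r')\rangle$, which tends to zero. It also contains $\langle w_{\tau+l}(r),w_j(r')\rangle$, whose $\ell^2$ norm in $j$ is at most one. These overlaps thus vanish in $\ell^2$.

For the remaining terms, Eq. (S15) gives

$$
\langle Y_{\tau+l},Y_{\tau+l'}\rangle\to\int_0^{2\pi}S_x(\psi)e^{i(l'-l)\psi}\frac{d\psi}{2\pi},\qquad S_x(\psi)=\frac{2\pi}t\sum_{k\in\mathbb Z}\big[\phi_2\cdot(p_x*p_x)\big]\Big(\frac{\psi+2\pi k}t\Big).
$$

This convergence holds in $\ell^2$ in the index $l'$. Indeed, the integrand contains $\langle w_{\tau+l},w_j\rangle$ twice. On $|j-\tau|>M$, one factor is uniformly small by Eq. (S15), and the other is square-summable by Eq. (S9).

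*3. Choice of readout.* Let $\hat\xi(\psi)=\sum_l\xi_le^{il\psi}$. Since $\mu/b^2\to\mu_0/x$, Parseval's identity gives

$$
\limsup(1-P_\infty)\le\int_0^{2\pi}\Big[|S_x\hat\xi-1|^2+\frac{\mu_0}{6x}S_x|\hat\xi|^2\Big]\frac{d\psi}{2\pi}.
$$

The function $S_x$ is continuous and nonnegative. Let $\hat\xi$ approximate $[S_x+\mu_0/(6x)]^{-1}$ uniformly. We obtain

$$
\liminf P_\infty\ge\Phi(x,\mu_0):=\int_0^{2\pi}\frac{6xS_x(\psi)}{6xS_x(\psi)+\mu_0}\,\frac{d\psi}{2\pi}. \tag{S16}
$$

The convolution $p_x*p_x$ is positive exactly on $(-4,4)$. Hence $S_x$ is positive on a fraction $\min\{1,4t/\pi\}$ of the circle. This proves part 2.

Finally, $P_\infty$ is continuous in $\theta$, so it has a maximizer. By part 2 at $x=1$, the maximum is at least $\Phi(1,\mu_0)/2$ for all large $\tau$, uniformly in $W$. The bound $P_\infty\le Cxe^{-cx}/\mu_0$ then confines $x$ at every maximizer to a compact subset of $(0,\infty)$. This proves part 3. ∎
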